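\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\Nh}{\wh{N}_{opt}}
\newcommand{\Ns}{N_{opt}^*}

\begin{document}

\begin{center}
\LARGE A Short Proof of Consistency and Efficiency for Nonparametric Two-Stage Fixed-Width Intervals
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The theorem of Chang and Steland on consistency, first order efficiency and coverage of two-stage fixed-width confidence intervals is given a proof of a few lines. The sampling rule depends on the width and the confidence level through one number only, so that a single argument covers shrinking width, increasing confidence and all first-stage rules considered by these authors. Only Slutsky's lemma is needed. The same decomposition and Markov's inequality yield second order efficiency for the sample variance, assuming two moments instead of eight. For general variance estimators the second order assertions of Chang and Steland are false as printed. They are replaced by a necessary and sufficient condition on the bias.
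\end{abstract}

\textit{Keywords:} Fixed-width interval, high-confidence asymptotics, second order efficiency, sequential analysis, two-stage sampling

\section{Introduction}

This paper gives a simpler proof of the main result of Chang and Steland \cite{CS}. That result concerns a two-stage confidence interval of width $2d$ and nominal level $1-\alpha$, built from an arbitrary estimator which obeys the random central limit theorem. If the asymptotic variance is estimated consistently and with vanishing bias, then the final sample size is consistent and first order efficient, and the interval has the correct asymptotic coverage. This is true under \emph{high-accuracy} asymptotics, $d\downarrow0$, and under \emph{high-confidence} asymptotics, $\alpha\downarrow0$.

Two-stage sampling originates with Stein \cite{Stein}, and the efficiency criterion with Chow and Robbins \cite{CR}. Mukhopadhyay \cite{Muk} obtained first order efficiency for Gaussian data by letting the pilot sample grow as $d\downarrow0$. Mukhopadhyay and Duggan \cite{MD} obtained second order efficiency, given a lower bound for the variance, by showing that sampling rarely ends with the pilot sample. The theory is surveyed in \cite{GMS}. Nonparametric first order results are discussed in \cite{Steland} and, for clinical trials, in the recent paper \cite{XLF}. The high-confidence framework for the present procedure is due to \cite{CS}.

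In \cite{CS} the two frameworks have separate proofs, and the calculation is carried out once more for an alternative first-stage rule. Coverage is derived from uniform convergence of distribution functions. The second order analysis imports a bound for the fourth central moment of the variance estimator, for which eight moments of the data are assumed.

We remove these steps as follows. First, both sample sizes depend on $(d,\alpha)$ only through $a=\Phi^{-1}(1-\alpha/2)^2/d^2$. As far as sample sizes are concerned, the two frameworks are therefore the same limit $a\to\infty$, and the form of the first-stage rule plays no role. Second, when the estimation error is divided by $d$, coverage becomes the probability of the fixed set $[-1,1]$, and no uniform convergence is required. Third, sampling ends early only if the sample variance is \emph{small}. Pairing the observations shows that this is exponentially unlikely, without any moment bound.

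The tools themselves are classical. Comparing the final sample size with its unrounded version is the usual basic inequality of two-stage theory, see \cite{Muk,MD,GMS,CS}. The passage from a random central limit theorem to coverage goes back to Anscombe \cite{Anscombe}. Exponential bounds for statistics such as the sample variance by means of disjoint blocks are due to Hoeffding \cite{Hoeffding}, and here they take over the role of the chi-squared law in \cite{MD}.

The first order results, \cite[Theorems~2.1 and 2.3, Remarks~2.1 and 2.2]{CS}, are proved in full. The second order results, \cite[Theorems~2.2 and 2.4]{CS}, cannot be proved as printed: they need a rate for the bias, and the bound $O(d)$ in Theorem~2.2 has to be $O(1)$. We prove them with these corrections and show that both corrections are unavoidable. All numbers refer to the arXiv version of \cite{CS}.

Section~\ref{Sec:FWI} describes the procedure, states the results and ends with their proofs. Section~\ref{Sec:Ex} contains the counterexamples.

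\section{The nonparametric two-stage fixed-width interval}
\label{Sec:FWI}

The observations $Y_1,Y_2,\dots$ are i.i.d.\ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. From $Y_1,\dots,Y_n$ one computes an estimator $\wh\mu_n$ of $\mu$ and an estimator $\wh\sigma_n^2\ge0$ of its asymptotic variance $\sigma_\mu^2\in(0,\infty)$. Any other real parameter may take the place of $\mu$. In the \emph{canonical case}, $\wh\mu_n$ is the sample mean $\overline Y_n$, $\sigma_\mu^2=\sigma^2$, and $\wh\sigma_n^2$ is the sample variance $S_n^2=\frac1{n-1}\sum_{i=1}^n(Y_i-\overline Y_n)^2$.

The procedure of \cite{CS} can be written as follows.

\medskip\noindent
\textbf{Preparations:} Given $d>0$ and $\alpha\in(0,1)$, put
\[
z=\Phi^{-1}(1-\alpha/2),\qquad a=z^2/d^2 .
\]
The unknown asymptotically optimal sample size is $\Ns=a\sigma_\mu^2$.

\medskip\noindent
\textbf{Stage I:} For a given integer $\overline N_0\ge2$ and a constant $f>0$, take
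\begin{equation}
\label{DefN0}
N_0=\max\{\overline N_0,\lfloor f\sqrt a\rfloor+1\}
\end{equation}
observations and compute $\wh\sigma_{N_0}^2$.

\medskip\noindent
\textbf{Stage II:} Extend the sample to the size
\begin{equation}
\label{DefN}
\Nh=\max\{N_0,\lfloor a\wh\sigma_{N_0}^2\rfloor+1\}.
\end{equation}

\noindent
\textbf{Solution:} Report $I_{\Nh}=[\wh\mu_{\Nh}-d,\ \wh\mu_{\Nh}+d]$.

\medskip
In the three-observation rule of \cite{CS}, $f$ is an estimate of $\sigma_\mu$ from three extra observations. As there, we condition on them, so that $f$ is a constant.

\subsection{First order properties under high-accuracy and high-confidence asymptotics}

Stein's rule keeps $N_0$ fixed, so that the variance estimate does not converge. Mukhopadhyay's remedy is a pilot sample which grows, but more slowly than the optimal sample size. We retain only this feature: from now on, $N_0=N_0(a)\ge2$ is any nonrandom integer-valued function with
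\begin{equation}
\label{Pilot}
N_0\to\infty,\qquad N_0/a\to0,\qquad\text{as } a\to\infty .
\end{equation}
This includes (\ref{DefN0}) as well as the rule $N_0=\max\{\overline N_0,\lfloor(f^2a)^{1/(1+\gamma)}\rfloor\}$, $\gamma>0$, of \cite[Remark~2.2]{CS}.

Unless stated otherwise, limits refer to $(d,\alpha)$ varying in such a way that
\begin{equation}
\label{Limit}
a\to\infty\qquad\text{and}\qquad\alpha\to\alpha_0\in[0,1).
\end{equation}
High accuracy is the case $\alpha=\alpha_0$, $d\downarrow0$. High confidence is the case of fixed $d$ and $\alpha_0=0$. Both $d$ and $\alpha$ may also tend to $0$ together.

We use the two assumptions of \cite{CS}.\footnote{Two misprints are corrected, in agreement with the way the assumptions are used in \cite{CS}: the ratio $E(\wh\sigma_{N_0}^2)/\sigma_\mu^2$ in (E) is printed there as $o(1)$ instead of $1+o(1)$, and the denominator in (A) carries a superfluous factor $\sqrt{ak}$.}

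\medskip
\textbf{Assumption (E):} $\wh\sigma_{N_0}^2\stackrel{P}{\to}\sigma_\mu^2$ and $E(\wh\sigma_{N_0}^2)\to\sigma_\mu^2$, as $a\to\infty$.

\medskip
\textbf{Assumption (A):} Whenever $N_a$, $a>0$, are stopping times with $N_a/a\stackrel{P}{\to}k\in(0,\infty)$, we have $\sqrt{N_a}(\wh\mu_{N_a}-\mu)/\sigma_\mu\stackrel{d}{\to}N(0,1)$, as $a\to\infty$.

\medskip
Since $N_0$ is a function of $a$, (E) is the same condition whether it is phrased for $a\to\infty$, for $d\downarrow0$ or for $\alpha\downarrow0$.

\begin{theorem}[Chang and Steland]
\label{Th1}
Under Assumption (E),
\begin{itemize}
\item[(i)] the final sample size is consistent, $\Nh/\Ns\stackrel{P}{\to}1$;
\item[(ii)] it is first order efficient, $E(\Nh)/\Ns\to1$.
\end{itemize}
Under Assumptions (E) and (A),
\begin{itemize}
\item[(iii)] $P(I_{\Nh}\ni\mu)-(1-\alpha)\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
\label{Converse}
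Assertion (i) is equivalent to the first half of (E), and (ii) to the second half.
\end{remark}

\subsection{Second order efficiency}

The procedure is \emph{second order efficient} if $E(\Nh)-\Ns=O(1)$. On this scale the bias
\[
b_n=E(\wh\sigma_n^2)-\sigma_\mu^2
\]
is multiplied by $a$, so that its rate of convergence matters.

\begin{theorem}
\label{Th2}
The following holds under (\ref{Limit}), and hence in both frameworks.
\begin{itemize}
\item[(i)] In the canonical case the procedure is second order efficient for every distribution with $0<\sigma^2<\infty$. More precisely,
\[
0<E(\Nh)-\Ns\le1+o(1).
\]
\item[(ii)] For any variance estimator with $E(\wh\sigma_n^2-\sigma_\mu^2)^2=O(1/n)$, as $n\to\infty$,
\[
E(\Nh)-\Ns=a\,b_{N_0}+O(1).
\]
Thus the procedure is second order efficient if and only if $b_{N_0}=O(1/a)$.
\end{itemize}
\end{theorem}

\begin{remark}
The proofs of \cite[Theorems~2.2 and 2.4]{CS} use two properties of the variance estimator. One is $E(\wh\sigma_n^2-\sigma_\mu^2)^4=O(n^{-2})$, which implies the hypothesis of (ii) by the Cauchy--Schwarz inequality. The other is $a\,b_{N_0}=o(1)$, which is attributed there to (E) but does not follow from it. Hence (ii) gives second order efficiency for every estimator to which those proofs apply.
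\end{remark}

\subsection{Proofs}

Define the excess $R$ and the event $B$ by
\[
\Nh=a\wh\sigma_{N_0}^2+R,\qquad B=\{a\wh\sigma_{N_0}^2<N_0\}.
\]
The maximum in (\ref{DefN}) equals its first entry on $B$ and its second entry on $B^c$. Therefore
\begin{equation}
\label{Excess}
0<R\le N_0\quad\text{always},\qquad R\le1\quad\text{on }B^c .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Th1} and Remark~\ref{Converse}]
By (\ref{Excess}) and (\ref{Pilot}),
\[
0<\frac{\Nh}{\Ns}-\frac{\wh\sigma_{N_0}^2}{\sigma_\mu^2}\le\frac{N_0}{a\sigma_\mu^2}\to0 .
\]
The bound is nonrandom, which gives (i), (ii) and their converses.

Next, $\Nh$ is a stopping time, being at least $N_0$ and a function of $Y_1,\dots,Y_{N_0}$. By (i), Assumption (A) applies with $k=\sigma_\mu^2$. Let $Z\sim N(0,1)$ and $z_0=\lim z\in(0,\infty]$, and read $Z/\infty$ as $0$. Since $d=z\sigma_\mu/\sqrt{\Ns}$, Slutsky's lemma yields
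\[
\frac{\wh\mu_{\Nh}-\mu}{d}
=\frac1z\cdot\sqrt{\frac{\Ns}{\Nh}}\cdot\frac{\sqrt{\Nh}\,(\wh\mu_{\Nh}-\mu)}{\sigma_\mu}
\ \stackrel{d}{\to}\ \frac{Z}{z_0}.
\]
The limit has no atom at $\pm1$, so $P(I_{\Nh}\ni\mu)\to P(|Z/z_0|\le1)=1-\alpha_0$. This is (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th2}]
Write $n=N_0$. By (\ref{Excess}),
\begin{equation}
\label{Mean}
E(\Nh)-\Ns=a\,b_n+E(R),\qquad 0<E(R)\le1+nP(B).
\end{equation}

(i) Here $b_n=0$, and it remains to show $nP(B)\to0$. Applying $(x-c)^2+(y-c)^2\ge\frac12(x-y)^2$ with $c=\overline Y_n$ to disjoint pairs of observations, we get
\[
T:=\sum_{j=1}^{\lfloor n/2\rfloor}\tfrac12(Y_{2j-1}-Y_{2j})^2\le(n-1)S_n^2 .
\]
Hence $T<n^2/a$ on $B$. The summands of $T$ are i.i.d., so Markov's inequality gives
\[
P(B)\le e^{n^2/a}E(e^{-T})=e^{n^2/a}\rho^{\lfloor n/2\rfloor},
\qquad \rho=E\bigl(e^{-(Y_1-Y_2)^2/2}\bigr).
\]
We have $\rho<1$ because $\sigma^2>0$, and $n^2/a=o(n)$ by (\ref{Pilot}). Thus $nP(B)\to0$.

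(ii) Eventually $n/a\le\sigma_\mu^2/2$, and then $|\wh\sigma_n^2-\sigma_\mu^2|>\sigma_\mu^2/2$ on $B$. By Markov's inequality,
\[
nP(B)\le4n\,E(\wh\sigma_n^2-\sigma_\mu^2)^2/\sigma_\mu^4=O(1),
\]
and the assertion follows from (\ref{Mean}).
\end{proof}

\section{Examples}
\label{Sec:Ex}

The following examples are not needed for the proofs. They show why Theorem~\ref{Th2} must differ from the printed statements in \cite{CS}. Let $P(Y_i=0)=P(Y_i=1)=1/2$, so that all moments exist, and let $\wh\mu_n=\overline Y_n$. We use the rule (\ref{DefN0}) with $f^2=1/3$, which is the sample variance of any three such observations that are not all equal. The limits below can be realized by varying either $d$ or $\alpha$.

\subsection{The effect of rounding}

Consider the canonical case with $a=3n(n-1)$ for an integer $n\ge\overline N_0$. Then $n-1\le f\sqrt a<n$, so $N_0=n$. With $K=Y_1+\dots+Y_n$ we have $aS_n^2=3K(n-K)$. Hence $R$ is a positive integer, and (\ref{Mean}) gives
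\[
E(\Nh)-\Ns=E(R)\ge1
\]
for all these $a$. The constant $1$ in Theorem~\ref{Th2}(i) is therefore best possible, and the bound $O(d)$ of \cite[Theorem~2.2]{CS} fails for the final sample size.

\subsection{The effect of bias}

Now use the divisor $n$, that is,
\[
\wh\sigma_n^2=\frac{n-1}{n}S_n^2=\frac14-\Bigl(\overline Y_n-\frac12\Bigr)^2 .
\]
Then $b_n=-1/(4n)$ and $E(\wh\sigma_n^2-\frac14)^2=E(\overline Y_n-\frac12)^4\le1/(16n)$. Thus (E) holds, but by Theorem~\ref{Th2}(ii)
\[
E(\Nh)-\Ns=-\frac{a}{4N_0}+O(1)\to-\infty .
\]
Likewise, $\wh\sigma_n^2=S_n^2+1/n$ satisfies (E), while (\ref{Mean}) gives $E(\Nh)-\Ns>a/N_0\to\infty$. So (E) and moment conditions on the data do not imply second order efficiency in either framework.

The displays in \cite[Theorems~2.2 and 2.4]{CS} use the symbol $\wh N_{opt}^*$. It stands for the final sample size in their proofs, but also for the unrounded quantity $a\wh\sigma_{N_0}^2$ elsewhere in that paper. Under the latter reading, $E(\wh N_{opt}^*)-\Ns=a\,b_{N_0}$ exactly. The two assertions are then immediate in the canonical case and again false for the two estimators above.

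\begin{thebibliography}{99}

\bibitem{Anscombe}
F.~J. Anscombe (1952). Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} 48, 600--607.

\bibitem{CS}
Y.-T. Chang and A. Steland (2019). High-confident nonparametric fixed-width uncertainty intervals and applications to projected high-dimensional data and common mean estimation. arXiv:1910.02829.

\bibitem{CR}
Y.~S. Chow and H. Robbins (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.

\bibitem{GMS}
M. Ghosh, N. Mukhopadhyay and P.~K. Sen (1997). \emph{Sequential Estimation}. Wiley, New York.

\bibitem{Hoeffding}
W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem{Muk}
N. Mukhopadhyay (1980). A consistent and asymptotically efficient two-stage procedure to construct fixed width confidence intervals for the mean. \emph{Metrika} 27, 281--284.

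\bibitem{MD}
N. Mukhopadhyay and W.~T. Duggan (1997). Can a two-stage procedure enjoy second-order properties? \emph{Sankhy\=a Ser. A} 59, 435--448.

\bibitem{Stein}
C. Stein (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.

\bibitem{Steland}
A. Steland (2016). On the accuracy of fixed sampled and fixed width confidence intervals based on the vertically weighted average. arXiv:1607.05184.

\bibitem{XLF}
L.-H. Xu, L. Li and T. Friede (2026). A unified framework for robust blinded sample size re-estimation based on nuisance parameters. arXiv:2611.10957.

\end{thebibliography}

\end{document}
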